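# Learning Lexicographic Orders with o(n²) Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of predicting the decisions of a lexicographic decision maker with $n$ criteria, when the comparisons are chosen by an adversary and the answers contain no errors. The classical polynomial time algorithms make $O(n^2)$ mistakes, while exponential time is enough for $O(n\log n)$ mistakes. For every $2\le k\le n$ we give a deterministic algorithm which makes $O(n^2\log k/k)$ mistakes and uses $k^{O(k)}n^{O(1)}$ time per comparison. In particular $O(n^2(\log\log n)^2/\log n)$ mistakes can be achieved in polynomial time. The prediction rule of the algorithm need not be a lexicographic order. The same bounds hold for decision lists. We also determine exactly the worst case number of questions needed to complete a sample which is consistent with a given number of orders.

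**Keywords:** Multiple criteria analysis, Learning, Lexicographic decision, Decision lists, Mistake bounds

## 1 Introduction

A decision support system which learns from its user has to give advice before the parameters of the model are known. The user then judges it by the number of occasions on which the advice is wrong. We study this number for the lexicographic model, whose only parameter is the importance order of the criteria.

We use the model of Dombi, Imreh and Vincze (2007). There are $n$ criteria in an unknown order. The difference of two alternatives is described by an *EV vector*, a nonzero vector $p\in\{-1,0,+1\}^n$. The *support* of $p$ is the set of its nonzero coordinates. The *value* $EVE(p)$ is the entry of $p$ at the most important criterion of the support. For example, if the order is $2,3,1$, then $EVE(1,0,-1)=-1$. All logarithms have base 2 unless another base is shown.

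Dombi *et al.* showed that $O(n\log n)$ vectors determine the order if the learner chooses them. An adversary can postpone this for exponentially many steps, and they obtained an $O(n^2)$ bound by restricting the distances of its vectors. We leave the adversary unrestricted and use the mistake bound model of Littlestone (1988). In each step the adversary presents an arbitrary EV vector, the learner predicts its value, and then the true value is revealed. We count the wrong predictions.

Two bounds are classical in this model. The majority vote of all consistent orders makes at most $\log n!$ mistakes. This has the optimal order of magnitude, but the direct computation takes exponential time. In polynomial time one can keep the criteria on levels and move a criterion to the next level when it is contradicted. This gives $O(n^2)$ mistakes.

The second method is the on-line form of the decision list algorithm of Rivest (1987); see Helmbold *et al.* (1990) and Blum (1998). The same quadratic bound was obtained for constraint rankings in linguistics (Tesar and Smolensky 1998) and for lexicographic preferences (Yaman *et al.* 2011). Better bounds are known if the vectors compare only two criteria (Goldman *et al.* 1993; see also Alon *et al.* 2026), or if only a few criteria are relevant (Klivans and Servedio 2006). To our knowledge no polynomial time algorithm with $o(n^2)$ mistakes was known for the general problem.

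Our main result, Theorem 1, gives such an algorithm as one case of a trade-off between the two classical bounds.

| Time per step | Mistakes | Source |
|---|---|---|
| polynomial | $O(n^2)$ | classical |
| polynomial | $O(n^2(\log\log n)^2/\log n)$ | Corollary 1 |
| $k^{O(k)}n^{O(1)}$, $2\le k\le n$ | $O(n^2\log k/k)$ | Theorem 1 |
| $n^{O(n)}$ | $O(n\log n)$ | classical |

The classical method can only guarantee that each level keeps one criterion. We construct levels which keep at least half of the $k$ most important criteria reaching them, while each criterion costs only $O(\log k)$ mistakes on average.

Section 2 presents the voting algorithm used inside the levels. Section 3 constructs the levels and proves the main result. Section 4, which is independent of these, considers the case where the learner can complete a given sample by its own questions.

## 2 Voting algorithm

A *list* is a nonempty sequence of distinct criteria. A list or a set *meets* the vector $p$ if it contains an element of the support of $p$. If the list $\ell$ meets $p$, then $\ell(p)$ denotes the entry of $p$ at the first such element. A sequence of evaluated vectors *obeys* the list $S$ if every vector $p$ which $S$ meets has value $S(p)$. Nothing is assumed about the other vectors.

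We need an algorithm which makes few mistakes on the vectors met by an unknown short list $S$. A weighted vote of all short lists has this property, if a list abstains on the vectors which it does not meet. This is the method of specialists (Blum 1997; Freund *et al.* 1997). However, there are about $n^b$ lists of length $b$. We therefore let a list vote only if its criteria are linked by the mistakes made so far. The restriction to connected sets is a known tool in approximate counting (see Patel and Regts 2017).

The algorithm, called a *voter*, has an integer parameter $b\ge1$ and a rational parameter $0<\rho\le1$. It stores the vectors on which it was wrong, together with their values. Let $\Gamma$ be the graph on the criteria in which two criteria are adjacent if they are in the support of a common stored vector. Let $\Gamma_p$ be obtained from $\Gamma$ by adding all edges inside the support of $p$. A list is *connected* in a graph if its elements induce a connected subgraph.

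In the rest of the description every list has length at most $b$. Among the stored vectors which $\ell$ meets, let $r(\ell)$ be the number evaluated correctly by $\ell$, and let $s(\ell)$ be the number evaluated incorrectly. The *weight* of $\ell$ is

$$w(\ell)=\frac{\rho^{|\ell|}}{|\ell|!}\;2^{\,r(\ell)/2-2s(\ell)} .$$

**Voter algorithm** (one step, input $p$)

1. Let $\mathcal C(p)$ be the set of lists which meet $p$ and are connected in $\Gamma_p$.
2. Predict $+1$ if $\sum_{\ell\in\mathcal C(p)}w(\ell)\,\ell(p)\ge0$, and $-1$ otherwise.
3. If the prediction is wrong, then store $p$ and its value.

**Example:** Let $n=3$ and $b=2$. On $(1,-1,0)$ the voter predicts $+1$. Suppose that the value is $-1$. Then the lists $(1),(2),(3)$ have weights $\rho/4,\sqrt2\rho,\rho$, and the lists $(1,2),(2,1)$ become connected in $\Gamma$. On the next vector $(0,1,-1)$ the lists $(2),(1,2),(2,1),(2,3)$ vote for $+1$, and $(3),(3,2)$ vote for $-1$. The prediction is $+1$.

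Let $\Phi$ be the total weight of the lists connected in $\Gamma$. Let $a(p)$ be the total weight of those among them which meet $p$. At the beginning $\Phi=n\rho$. We call a run *regular* if $a(p)\le1/8$ at the arrival of each vector $p$.

**Lemma 1** *Suppose that the voter is wrong on $p$, and $a=a(p)\le1/8$ at the arrival of $p$. After storing $p$, the connected lists which meet $p$ have total weight at most $15a/16$. Thus $\Phi$ decreases by at least $a/16$.*

**Proof:** Consider the weights before the update. For a set $C$ of at most $b$ criteria, let $w(C)$ be the sum of the weights of its orderings. Then $w(C)$ is $\rho^{|C|}$ times the expectation of $2^{r(\ell)/2-2s(\ell)}$ for a uniformly random ordering $\ell$ of $C$.

Let $C_1,\dots,C_t$ be the components of the subgraph of $\Gamma$ induced by $C$. Each stored vector is met by at most one component. Moreover, a random ordering of $C$ induces independent uniform orderings on the components. Therefore

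$$w(C)=w(C_1)\cdots w(C_t).$$

If $C$ meets $p$ and is connected in $\Gamma_p$, then each of its components meets $p$. Different sets have different families of components. Hence the total weight of $\mathcal C(p)$ is at most

$$\prod_{C'}\bigl(1+w(C')\bigr)-1\le e^{a}-1\le a+a^2\le \tfrac98\,a,$$

where $C'$ runs over the sets of size at most $b$ which meet $p$ and are connected in $\Gamma$.

Since the prediction was wrong, at most half of this weight voted correctly. The update multiplies the correct part by $\sqrt2$ and the rest by $1/4$. We have $(\sqrt2+1/4)/2<5/6$, so the new total is at most $\frac56\cdot\frac98a=\frac{15}{16}a$.

After the update, the connected lists which meet $p$ are exactly the members of $\mathcal C(p)$. For the lists which do not meet $p$, neither the weight nor the connectivity changes. $\square$

The next statement also covers lists $S$ longer than $b$. As in Klivans and Servedio (2006), we cut $S$ into blocks and pay a factor exponential in their number.

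**Lemma 2** *Suppose that a regular run obeys a list $S$ with $|S|\le mb$, where $m$ is a positive integer. Then the number of mistakes on the vectors met by $S$ is at most*

$$2\cdot5^{\,m-1}\,|S|\log(b/\rho).$$

**Proof:** Every connected list has weight at most 1. This holds at the beginning, and by Lemma 1 it remains true after each mistake.

Put $\Lambda=\log(b/\rho)$ and cut $S$ into consecutive, possibly empty, blocks $B_1,\dots,B_m$ of length at most $b$. Let $T_j$ be the number of stored vectors met by $B_1\cup\dots\cup B_j$, with $T_0=0$.

Consider a component of the subgraph of $\Gamma$ induced by $B_j$. Let $\ell$ list its elements in the order of $S$. From $w(\ell)\le1$ we obtain

$$r(\ell)/2-2s(\ell)\le|\ell|\,\Lambda .$$

We sum this over the components. A stored vector met by $B_j$ is met by exactly one of them. If no earlier block meets the vector, then this component evaluates it correctly. Thus the numbers $r(\ell)$ sum to at least $T_j-T_{j-1}$, and the numbers $s(\ell)$ sum to at most $T_{j-1}$. It follows that

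$$(T_j-T_{j-1})/2-2T_{j-1}\le|B_j|\Lambda,$$

that is, $T_j\le5T_{j-1}+2|B_j|\Lambda$. This gives $T_m\le2\cdot5^{m-1}|S|\Lambda$. $\square$

**Running time.** Suppose that the degrees of $\Gamma_p$ are at most $\Delta$, where $\Delta\ge2$. A connected set of size at most $b$ is the vertex set of a walk with fewer than $2b$ edges. So we can enumerate $\mathcal C(p)$ by examining at most $n\Delta^{2b}$ walks and at most $b!$ orderings for each.

In our applications the number of stored vectors and the bit length of $\rho$ are polynomial in $n$. The weights can then be computed exactly in $\mathbb Q(\sqrt2)$ with polynomially many bits. One step takes time

$$(b\Delta)^{O(b)}n^{O(1)}.\tag{1}$$

## 3 Adversarial model

In Sections 3.1 and 3.2 we suppose that $2\le k\le n$ and $\log n\le k^2$. The last condition is removed in the proof of Theorem 1.

### 3.1 Filter algorithm

A *filter* is one level of the learning algorithm. It predicts values, and from time to time it *releases* some criteria. A release is final. The filter receives only vectors whose support contains an unreleased criterion.

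The basic idea is to charge each mistake to a single unreleased criterion of the support, and to release a criterion after $h$ charges. Suppose that there are at most $h|S|/2$ mistakes on the vectors met by $S$. Then at least half of $S$ is never released.

To obtain $h=O(\log k)$ we need a voter with $\rho=k^{-O(1)}$. This causes two difficulties. The run of such a voter need not be regular, and vectors with large support make it slow. We send the vectors responsible for either difficulty to auxiliary voters, and we show that these make few mistakes.

Let $K=\lceil2k\log(8kn)\rceil$, and let $W=2^{i_0}$ be the smallest power of two with $W\ge K^2$. Put

$$\rho_*=\frac1{272\,kW^2},\qquad h=\lceil4\log(k/\rho_*)\rceil .$$

By our assumption $W=k^{O(1)}$ and $h=O(\log k)$. The filter uses the following voters, each with its own stored vectors and its own *limit*.

- The main voter $V_*$ has $b=k$, $\rho=\rho_*$ and limit $kh/2$.
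- For $i_0\le i\le\max\{i_0,\lceil\log n\rceil\}$, put $m_i=\lceil i/5\rceil$. The voter $V_i$ has $b=\lceil k/m_i\rceil$, $\rho=1/(8n)$ and limit $D_i=K2^{i/2}$.

Note that $D_i\le2^i$. For a criterion $v$, let $\mu(v)$ be the total weight of the connected lists of $V_*$ which contain $v$.

Besides being released, a criterion can be *marked* or *discarded*. These properties are also final, and at the beginning no criterion has any of them.

**Filter algorithm** (one step, input $p$)

1. Replace by 0 the entries of $p$ at the discarded criteria. Let $u$ be the size of the remaining support.
2. If $u>W$, then choose $V_{\lceil\log u\rceil}$. Otherwise choose $V_{i_0}$ if the support contains a marked criterion, and $V_*$ if it does not.
3. Perform one step of the chosen voter on $p$, and use its prediction.
4. If $V_*$ was chosen and it was wrong, then
   - charge one unreleased criterion of the support, and release it if it now has $h$ charges;
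   - mark every criterion $v$ with $\mu(v)>1/(8W)$.
5. For each criterion count the stored vectors of the chosen voter in whose support it occurs. If this number exceeds the limit of that voter, then discard and release the criterion.

Every discarded criterion is released. Hence the support still contains an unreleased criterion after step 1, and step 4 is well defined.

### 3.2 Analysis of the filter

**Lemma 3** *Consider a finite run of the filter, and let $U$ be the union of the supports of the received vectors.*

*(a) The filter makes at most $(h+11)|U|$ mistakes.*

*(b) If the run obeys a list $S$ with $|S|\le k$, then at most $|S|/2$ elements of $S$ are released.*

*(c) One step takes $k^{O(k)}n^{O(1)}$ time.*

**Proof:** First we check that every voter has a regular run. For $V_i$ we have $\Phi=1/8$ at the beginning, so $a(p)\le\Phi\le1/8$ follows by induction from Lemma 1.

A vector sent to $V_*$ has at most $W$ criteria in its support, and all of them are unmarked. An unmarked criterion satisfies $\mu(v)\le1/(8W)$. Indeed, this holds at the beginning, and $\mu$ changes only at the mistakes of $V_*$, after which the marks are updated. Summing over the support gives $a(p)\le1/8$.

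(a) Every mistake of $V_*$ gives a charge to an element of $U$, and no criterion gets more than $h$ charges. So $V_*$ makes at most $h|U|$ mistakes.

By step 5, a criterion occurs in at most $D_i+1\le2D_i$ stored vectors of $V_i$. For $i>i_0$ each of these vectors has more than $2^{i-1}$ nonzero entries. Thus the voters with $i>i_0$ make altogether at most

$$\sum_{i>i_0}\frac{2D_i|U|}{2^{i-1}}=4K|U|\sum_{i>i_0}2^{-i/2}\le4|U|\sum_{j\ge1}2^{-j/2}\le10|U|$$

mistakes.

For $V_{i_0}$ we count the marked criteria. The criteria outside $U$ remain isolated in the graph of $V_*$ and keep their weight $\rho_*$. So they are never marked, and the total decrease of $\Phi$ in $V_*$ is at most $\rho_*|U|$. By Lemma 1 the sum of $a(p)$ over the mistakes of $V_*$ is at most $16\rho_*|U|$.

At such a mistake only the lists which meet $p$ can gain weight or become connected. After the update the connected ones have total weight at most $a(p)$, and each has at most $k$ elements. Hence the increases of the numbers $\mu(v)$ at this mistake sum to at most $k\,a(p)$. If $\mu^{\max}(v)$ denotes the largest value of $\mu(v)$ during the run, then

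$$\sum_{v\in U}\mu^{\max}(v)\le\rho_*|U|+16k\rho_*|U|\le17k\rho_*|U| .$$

Therefore the number of marked criteria is at most

$$8W\cdot17k\rho_*|U|=\frac{|U|}{2W}.$$

Every stored vector of $V_{i_0}$ has a marked criterion in its support, and a criterion occurs in at most $2D_{i_0}\le2W$ of these vectors. So $V_{i_0}$ makes at most $|U|$ mistakes, and (a) follows.

(b) As long as no element of $S$ is discarded, step 1 does not change the entries on $S$, so the run of each voter obeys $S$. By Lemma 2, the number of mistakes of $V_i$ on vectors met by $S$ is then at most

$$2\cdot5^{\,m_i-1}k\log(8kn)\le K\,5^{i/5}\le D_i .$$

For $V_*$ we can take $m=1$, and the corresponding number is at most

$$2|S|\log(k/\rho_*)\le h|S|/2 .\tag{2}$$

These bounds do not exceed the limits of the voters. By induction on the steps, no element of $S$ is ever discarded. Thus an element of $S$ can be released only after $h$ charges. Each of these charges comes from a different mistake counted in (2), so at most $|S|/2$ elements are released.

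(c) By (a) the number of stored vectors is polynomial in $n$. For $V_*$ the degrees of $\Gamma_p$ are at most $(kh/2+2)W=k^{O(1)}$, so (1) gives the required bound. The numbers $\mu(v)$ are computed by the same enumeration.

For $V_i$ the degrees are at most $(D_i+2)2^i\le2^{2i+1}$. We also have $b\le k$ and $b\le5k/i+1$. Therefore (1) is at most $k^{O(k)}2^{O(k+i)}n^{O(1)}$. Finally $2^i\le\max\{W,2n\}=n^{O(1)}$. $\square$

### 3.3 Learning algorithm

We use a sequence of separate filters, numbered $1,2,\dots$, each created when it is first needed. Every criterion has a level, which is 1 at the beginning.

**Learning algorithm** (one step, input $p$)

1. Let $j$ be the smallest level in the support of $p$.
2. Perform one step of filter $j$ on $p$, and use its prediction.
3. Move the criteria released in this step to level $j+1$.

A filter can newly release only criteria from the support of its current input. So the criteria of level $j$ are unreleased in filter $j$, and the criteria of higher level have been released by it. In particular the input of filter $j$ always contains an unreleased criterion, as required.

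**Theorem 1** *For every integer $2\le k\le n$ there is a deterministic algorithm which makes $O(n^2\log k/k)$ mistakes on every sequence of EV vectors evaluated by an importance order of $n$ criteria. It uses $k^{O(k)}n^{O(1)}$ time per step. The implied constants are absolute.*

**Proof:** First suppose that $\log n\le k^2$, and consider any finite run of the Learning algorithm. Let $U_j$ be the set of criteria whose level is at least $j$ at the end of the run. Every vector received by filter $j$ has its support in $U_j$, and $U_{j+1}$ is the set of criteria released by this filter.

If $U_j$ is nonempty, let $S_j$ be the list of its $\min\{k,|U_j|\}$ most important elements, in the true order. If $S_j$ meets a vector whose support lies in $U_j$, then $S_j$ contains the most important criterion of that support. So the run of filter $j$ obeys $S_j$. By Lemma 3(b),

$$|U_{j+1}|\le|U_j|-\tfrac12\min\{k,|U_j|\}\le\Bigl(1-\frac k{2n}\Bigr)|U_j| .$$

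Therefore at most $n$ filters are used, and $\sum_j|U_j|\le2n^2/k$. By Lemma 3(a) the number of mistakes is at most

$$2(h+11)\,\frac{n^2}k=O\Bigl(\frac{n^2\log k}k\Bigr).$$

The time bound follows from Lemma 3(c).

If $k^2<\log n$, then we run the algorithm with $k'=\lceil\sqrt{\log n}\,\rceil$ in place of $k$. Its running time is polynomial in $n$,and $\log k'/k'=O(\log k/k)$. $\square$

For $k=n$ we get the optimal order $n\log n$. For $k=\lceil n^{\varepsilon}\rceil$, where $0<\varepsilon<1$, we get $O(n^{2-\varepsilon}\log n)$ mistakes in time $2^{O(n^{\varepsilon}\log n)}$. If $k$ has order $\log n/\log\log n$, then $k^{O(k)}$ is polynomial in $n$, which gives the following result.

**Corollary 1** *Lexicographic orders can be learned in deterministic polynomial time with $O(n^2(\log\log n)^2/\log n)$ mistakes.*

A *decision list* over $N$ given Boolean features is a sequence of rules "if feature $f$ is true, then answer $c$", where $c=\pm1$, followed by a default answer. The first applicable rule gives the value.

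**Corollary 2** *Theorem 1 and Corollary 1 hold for decision lists over $N$ features, with $N$ in place of $n$.*

**Proof:** Add a feature which is always true, and introduce a criterion $(f,c)$ for each feature $f$ and each $c=\pm1$. To an example we assign the vector whose entry at $(f,c)$ is $c$ if $f$ is true, and 0 otherwise.

Put first the criteria of the rules, in the order of their first occurrence, with the default answer as the last rule. Then put the remaining criteria in any order. The $EVE$ function of this order on $2N+2$ criteria agrees with the decision list. $\square$

**Remark:** The state of the algorithm changes only at mistakes. So these bounds also hold for the number of equivalence queries, if the prediction rule of the algorithm is allowed as a hypothesis.

## 4 Oracle model

Now suppose that the adversary has stopped, and it has left a sample of evaluated vectors with $E\ge1$ consistent orders. The learner may ask *questions*, that is, it may request the values of arbitrary EV vectors. We want to know how many questions are needed to determine the order.

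The consistent orders form an antimatroid, and Berendsohn (2025) showed that $O(\log E)$ comparisons of two criteria are enough. Fredman (1976) proved the bound $\log E+2n$ for arbitrary sets of orders. Balanced comparisons in antimatroids were studied by Eppstein (2014).

For comparisons in partial orders of width two, Linial (1984) obtained a bound governed by the Fibonacci numbers, and Peczarski (2006) conjectured a property of two consecutive comparisons which would extend it to all partial orders. We use this idea of two consecutive questions. With EV vectors as questions, it gives the exact bound for every sample. We do not claim that the resulting strategy is computationally efficient.

**Lemma 4** *Let $E\ge2$ and $t>0$. Then there is a question for which both answers leave at least $t$ consistent orders, or there are two questions after which fewer than $t$ orders remain, whatever the answers are.*

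**Proof:** Suppose that neither holds, and call a set of consistent orders *large* if it has at least $t$ elements. Then each question has exactly one answer which leaves a large set. We call it the *usual* answer. Moreover, for any two questions the set of orders which give the usual answer to both is large.

If "$x$ precedes $y$" and "$y$ precedes $z$" are usual answers, then "$x$ precedes $z$" holds on a large set, so it is usual as well. Hence we can number the criteria so that "$i$ precedes $j$" is usual whenever $i<j$.

The statement "$i$ precedes every element of $B$" is an answer to the question which has $+1$ at $i$ and $-1$ on $B$. Adding the criteria $i+1,\dots,n$ to $B$ one at a time, the same argument shows that this answer remains usual. Let $G_i$ be the set of consistent orders in which $i$ precedes all of $i+1,\dots,n$; thus $G_n$ contains every consistent order. We obtain that every set $G_i\cap G_j$ is large.

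The longest common initial segment of the consistent orders is $1,\dots,r$ for some $r\ge0$. By its maximality, some consistent order $\sigma$ has a criterion $j\ge r+2$ in position $r+1$.

In any consistent order we may move $j$ forward to any position greater than $r$. Indeed, if this changes the deciding criterion of a sample vector, then the new deciding criterion is $j$, and the vector is zero on $1,\dots,r$. Such a vector is also decided by $j$ in $\sigma$, so it gets the correct value.

Let $X$ be the set of consistent orders in which $j$ precedes $j-1$. This set is not large. Take $r<i<j$ and $\pi\in G_i\cap G_j$, and move $j$ to the place immediately before $i$. The new order belongs to $X$.

Since $\pi\in G_i\cap G_j$, the old position of $j$ is one of $r+2,\dots,j$. The new order and this position determine both $i$ and $\pi$. Therefore

$$\sum_{i=r+1}^{j-1}|G_i\cap G_j|\le(j-r-1)\,|X| .$$

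Each of the $j-r-1$ terms on the left is at least $t$, while $|X|<t$. This is a contradiction. $\square$

Let $F_1=F_2=1$ and $F_{q+2}=F_{q+1}+F_q$.

**Theorem 2** *Let $q\ge0$. If a sample has $1\le E<F_{q+3}$ consistent orders, then $q$ adaptively chosen questions determine the order. There is a sample with $E=F_{q+3}$ for which $q$ questions are not enough.*

**Proof:** The first statement is clear for $q=0,1$. For $q\ge2$ and $E\ge2$ we apply Lemma 4 with $t=F_{q+1}$. In the first case one question leaves fewer than $F_{q+3}-F_{q+1}=F_{q+2}$ orders. In the second case two questions leave fewer than $F_{q+1}$ orders. In both cases the statement follows by induction.

For the second statement let $n=q+2$, and let the sample state that $i$ precedes $j$ whenever $j\ge i+2$. The consistent orders arise from $1,\dots,n$ by exchanging disjoint pairs of neighbours, so their number is $F_{n+1}$.

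Exchanging $i$ and $i+1$ changes the value of a vector only if they are the first two criteria of its support. So if the true order is $1,\dots,n$, then each question excludes at most one of the $q+1$ orders obtained by a single exchange. $\square$

**Remark:** Take $t=E/3$ in Lemma 4. If the first alternative fails, then so does the second, since two sets of size more than $2E/3$ have more than $E/3$ common elements. Thus for every sample with $E\ge2$ there is an EV vector which has value $+1$ in at least one third and at most two thirds of the consistent orders.

## 5 Summary and open questions

We have shown that the quadratic mistake bound for lexicographic orders and decision lists is not optimal among polynomial time algorithms. The saving in polynomial time is a factor of order $\log n/(\log\log n)^2$. With more time it increases, and it reaches the optimal bound $O(n\log n)$ at $k=n$. For a learner which completes a sample by its own questions, the worst case is given exactly by the Fibonacci numbers.

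We do not know whether $O(n^{2-\varepsilon})$ mistakes can be achieved in polynomial time for some fixed $\varepsilon>0$. It would be interesting to decide this even for the strongly distance restricted adversaries of Dombi *et al.*, with an arbitrary fixed distance bound. A further question is whether the bound of Theorem 2 can be attained by a polynomial time strategy.

## References

[1] Alon N, Moran S, Moran S. Sorting from counterexamples. Electronic Colloquium on Computational Complexity 2026; Report 159.

[2] Berendsohn BA. Optimal antimatroid sorting. arXiv:2507.13994; 2025.

[3] Blum A. Empirical support for Winnow and Weighted-Majority algorithms: results on a calendar scheduling domain. Machine Learning 1997; 26; 5–23.

[4] Blum A. On-line algorithms in machine learning. In: Fiat A, Woeginger GJ (Eds), Online Algorithms: The State of the Art, Lecture Notes in Computer Science 1442. Springer; 1998. p. 306–325.

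[5] Dombi J, Imreh Cs, Vincze N. Learning lexicographic orders. European Journal of Operational Research 2007; 183; 748–756.

[6] Eppstein D. Antimatroids and balanced pairs. Order 2014; 31; 81–99.

[7] Fredman ML. How good is the information theory bound in sorting? Theoretical Computer Science 1976; 1; 355–361.

[8] Freund Y, Schapire RE, Singer Y, Warmuth MK. Using and combining predictors that specialize. Proceedings of the 29th ACM Symposium on Theory of Computing; 1997. p. 334–343.

[9] Goldman SA, Rivest RL, Schapire RE. Learning binary relations and total orders. SIAM Journal on Computing 1993; 22; 1006–1034.

[10] Helmbold D, Sloan R, Warmuth MK. Learning nested differences of intersection-closed concept classes. Machine Learning 1990; 5; 165–196.

[11] Klivans AR, Servedio RA. Toward attribute efficient learning of decision lists and parities. Journal of Machine Learning Research 2006; 7; 587–602.

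[12] Linial N. The information-theoretic bound is good for merging. SIAM Journal on Computing 1984; 13; 795–801.

[13] Littlestone N. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning 1988; 2; 285–318.

[14] Patel V, Regts G. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. SIAM Journal on Computing 2017; 46; 1893–1919.

[15] Peczarski M. The gold partition conjecture. Order 2006; 23; 89–95.

[16] Rivest RL. Learning decision lists. Machine Learning 1987; 2; 229–246.

[17] Tesar B, Smolensky P. Learnability in Optimality Theory. Linguistic Inquiry 1998; 29; 229–268.

[18] Yaman F, Walsh TJ, Littman ML, desJardins M. Democratic approximation of lexicographic preference models. Artificial Intelligence 2011; 175; 1290–1307.
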